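# Efficiency of spike and slab regression relative to least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an orthogonal design, the spike and slab posterior mean moves each least squares coefficient toward zero. In a correlated design it need not. Can noise variables then make it less accurate than least squares for some linear combination of the coefficients? We answer this question for normal errors and designs of full rank. The answer depends on the ratio $\rho$ of the true error variance to the variance used to rescale the response. If all $p$ coefficients are zero and $\rho\le1$, the posterior mean has no larger mean squared error than least squares, for every linear combination, design and prior on the hypervariances. This fails whenever $\rho>1$ and $p\ge2$, and for bounded $\rho>1$ the worst ratio of the two errors is of exact order $1+p(\rho-1)^2$. The upper bound extends to nonzero coefficients at the cost of a bias term. With fixed signals whose variance inflation factors are bounded, a wide slab, and a slightly inflated variance estimate, the posterior mean is asymptotically no worse than least squares in every direction. This needs no condition on the spike or on correlations among the noise variables.

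*Keywords:* Least squares; Mean squared error matrix; Posterior mean; Rescaling; Shrinkage

## 1. Introduction

Spike and slab priors (Mitchell and Beauchamp, 1988) describe each regression coefficient as either negligible or potentially large. In the form given by George and McCulloch (1993), the coefficients are conditionally normal and the prior is placed on their variances. The posterior mean is then an average of generalized ridge estimators, with weights chosen by the data. Ishwaran and Rao (2005) showed that in orthogonal designs, after a rescaling of the response, this average shrinks noise variables while leaving signals nearly intact.

Ishwaran and Rao (2011) turned to non-orthogonal designs of fixed dimension. They established an oracle property for a two-component prior whose spike vanishes and whose slab diverges. The variance estimate used in their rescaling may converge to any positive limit. Later work gives selection consistency or normal approximations in high dimensions (Narisetty and He, 2014; Castillo et al., 2015; Song and Liang, 2023), using strongly sparse priors and eigenvalue or compatibility conditions on the design. For orthogonal designs, Wakayama (2026) characterizes when certain adaptive posterior means attain the oracle risk.

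These results describe circumstances in which the noise variables effectively disappear. We ask what happens when they do not. *Is the posterior mean still at least as accurate as ordinary least squares (OLS), for every linear combination of the coefficients?* With correlated variables, a ridge estimate of a linear combination can lie far outside the interval between zero and its OLS estimate (Chamberlain and Leamer, 1976), and the data may favor exactly those estimates.

The answer turns on the variance used in the rescaling. Suppose the errors are normal and all variables are noise. If this variance is not too small, the answer is yes for every design of full rank and every prior (Theorem 1). If it is too small by any fixed percentage, the loss relative to OLS is unbounded as the dimension grows, even within the class of two-component priors (Theorem 3). Over all priors, the relative underestimate that can be tolerated is of order $p^{-1/2}$. Theorem 1 also covers nonzero coefficients through a bias term. Theorem 2 shows that this term is negligible for a wide slab and fixed signals with bounded variance inflation factors.

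The closest comparisons with OLS are of three kinds. Theobald (1974) compares mean squared error matrices for a ridge estimator with a fixed penalty. Magnus and Durbin (1999) and Magnus et al. (2010) treat data-dependent model averages, the latter by making the doubtful regressors orthogonal before shrinking them. George (1986), Leung and Barron (2006) and Dalalyan and Salmon (2012) need no orthogonality, but they bound the total prediction error, which can conceal a loss of order $p$ in one direction. We know of no earlier bound that covers every direction, design and prior together.

Section 2 sets out the model and the measure of efficiency. Section 3 gives the conditions, a key lemma and the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Spike and slab regression

The data follow the model

$$y=X\beta_0+\varepsilon,\qquad \varepsilon\sim \mathrm N(0,\sigma_0^2I_n). \tag{1}$$

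By a *design* we mean an $n\times p$ matrix $X$ for which $C=n^{-1}X^TX$ is positive definite with unit diagonal. Put $V=C^{-1}$, so that $V_{kk}\ge1$ is the variance inflation factor of variable $k$. Let $\alpha_0$ be the support of $\beta_0$ and $p_0$ its size. We write $\preceq$ for the positive semidefinite order.

### 2.1. Rescaled spike and slab models

We use the hierarchy of Ishwaran and Rao (2011), allowing any probability measure $\pi$ on $[0,\infty)^p$:

$$
\begin{aligned}
(\tilde y\mid\beta)&\sim \mathrm N(X\beta,nI_n), & \tilde y&=\hat\sigma^{-1}n^{1/2}y,\\
(\beta\mid\gamma)&\sim \mathrm N(0,\Gamma), & \Gamma&=\operatorname{diag}(\gamma_1,\dots,\gamma_p),\\
\gamma&\sim\pi .
\end{aligned}\tag{2}
$$

Their two-component prior, with spike $w$ and slab $W$, is

$$(\gamma_k\mid\varpi)\overset{\text{ind}}\sim(1-\varpi)\delta_w+\varpi\delta_W,\qquad \varpi\sim\text{Uniform}[0,1].\tag{3}$$

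Let $\Sigma=(C+\Gamma^{-1})^{-1}$ be the ridge matrix, defined by continuity if some $\gamma_k=0$. On the original scale, the posterior mean is

$$\hat\beta=\hat\sigma n^{-1/2}\,\mathbb E(\beta\mid\tilde y)=\mathbb E(\Sigma\mid\tilde y)\,C\hat\beta_{\rm OLS}.$$

### 2.2. Relative risk

**Definition 1.** The *relative risk* of the posterior mean under (1) is

$$R=\sup_{a\ne0}\frac{\mathbb E\{a^T(\hat\beta-\beta_0)\}^2}{\operatorname{Var}(a^T\hat\beta_{\rm OLS})}.$$

Thus $R\le1$ means that no coefficient, contrast or prediction is estimated less accurately than by OLS. Each $a^T\hat\beta_{\rm OLS}$ is admissible, so only OLS itself has $R\le1$ at every $\beta_0$. A general bound must therefore allow for shrinkage of the signal. We measure this by the average ridge bias $b\ge0$, where

$$b^2=\sigma_0^{-2}\,\mathbb E\Big[\mathbb E\big(\|X(\Sigma C-I)\beta_0\|^2\,\big|\,\tilde y\big)\Big].$$

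### 2.3. Canonical form

For nonrandom $\hat\sigma$, define

$$\rho=\sigma_0^2/\hat\sigma^2,\qquad \theta=\hat\sigma^{-1}n^{1/2}\beta_0,\qquad \mu=C^{1/2}\theta,\qquad z=\hat\sigma^{-1}n^{1/2}C^{1/2}\hat\beta_{\rm OLS}.$$

Under (1), $z=\mu+Z$ with $Z\sim\mathrm N(0,\rho I)$. Under (2), $z$ is sufficient and $(z\mid\gamma)\sim\mathrm N(0,B^{-1})$, where

$$B=(I+C^{1/2}\Gamma C^{1/2})^{-1}=I-C^{1/2}\Sigma C^{1/2},\qquad 0\prec B\preceq I.$$

Let $\phi_\gamma$ be the density of $\mathrm N(0,B^{-1})$, and put $q=\int\phi_\gamma\,\pi(d\gamma)$. Angle brackets denote averages over the posterior $\pi(d\gamma\mid z)=\phi_\gamma(z)\pi(d\gamma)/q(z)$. In these coordinates the posterior mean is $m=z-\langle Bz\rangle$, and

$$R=\rho^{-1}\sup_{\|e\|=1}\mathbb E\{e^T(m-\mu)\}^2,\qquad \rho b^2=\mathbb E\langle\|B\mu\|^2\rangle.\tag{4}$$

## 3. Efficiency of the posterior mean

### 3.1. Conditions

Except in Theorem 2 and Remark 5, $\hat\sigma$ is nonrandom. The results apply conditionally to any estimate that is independent of $\hat\beta_{\rm OLS}$.

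Theorem 1 needs no condition on $\pi$. To bound $b$, we will assume that the signal variables have access to a slab. Specifically, for some $W\ge1$ and $0<\delta\le1$,

$$\pi(W\le\gamma_k\le2W\mid\gamma_j,\ j\ne k)\ge\delta\quad\text{almost surely, for each }k\in\alpha_0.\tag{5}$$

**Remark 1.** The prior (3) satisfies (5) with $\delta=1/(p+1)$, whatever the spike. Continuous priors are also covered. If the $\gamma_k$ are i.i.d. with a fixed density that decays polynomially, one may take $W=n$ and $\delta$ a negative power of $n$.

### 3.2. The efficiency result

Our key lemma reverses the usual order of conditioning. We draw $\gamma$ from the posterior and ask how large the noise can be, given that this $\gamma$ was drawn.

**Lemma 1.** *Let $\rho\le1$, $Z\sim\mathrm N(0,\rho I)$ and $(\gamma\mid Z)\sim\pi(\cdot\mid Z)$. For every design, prior and $t\in\mathbb R^p$,*

$$\mathbb E\big(e^{t^TZ}\mid\gamma\big)\le\exp\big(\tfrac12t^TD^{-1}t\big),\qquad D=B+(\rho^{-1}-1)I.$$

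The orthogonal case shows why such a lemma has not been needed there. If $C=I$, then $|\hat\beta_k|\le|\hat\beta_{{\rm OLS},k}|$. At $\beta_0=0$, sign symmetry makes the $\hat\beta_k$ centered and uncorrelated, so $R\le1$ for every $\rho$. Neither step is available in a correlated design. Lemma 1 replaces them by limiting the extent to which posterior weights can follow the noise.

**Theorem 1.** *Assume (1) and (2), with $\hat\sigma$ nonrandom. The following hold for every design and every prior $\pi$.*

(i) *If $\beta_0=0$ and $\rho\le1$, then $R\le1$. More precisely,*

$$\mathbb E\,\hat\beta\hat\beta^T+\mathbb E\,(\hat\beta_{\rm OLS}-\hat\beta)(\hat\beta_{\rm OLS}-\hat\beta)^T\preceq\sigma_0^2(X^TX)^{-1}.$$

(ii) *If $\rho<1$, then for every $\beta_0$,*

$$R^{1/2}\le1+5b\,(1-\rho)^{-1/2}.$$

(iii) *For every $\rho$ and $\beta_0$,*

$$R^{1/2}\le1+p^{1/2}(\rho-1)_++2(\rho\, b\,p^{1/2})^{1/2}+2b\max(1,\rho)^{1/2}.$$

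**Remark 2.** The proof does not use the fact that $\Gamma$ is diagonal. Theorem 1 therefore holds for every mixture of centered normal priors, including the horseshoe, the Bayesian lasso and model averages based on $g$-priors.

The next lemma is a finite-sample form of the statement that signals escape shrinkage. The design enters only through the variance inflation factors of the signal variables.

**Lemma 2.** *Assume (1), (2) and (5), with $\hat\sigma$ nonrandom and $\rho\le1$. Then*

$$b\le\frac{12(L+5)\,\hat\sigma^2}{\sigma_0\,n^{1/2}}\sum_{k\in\alpha_0}\frac{V_{kk}}{|\beta_{0,k}|},\qquad L=p_0\log\frac{3W^{1/2}}\delta+\frac{n\|\beta_0\|^2}{\hat\sigma^2W}.$$

We can now estimate the variance. Let $s^2=\|y-X\hat\beta_{\rm OLS}\|^2/(n-p)$.

**Theorem 2.** *Assume (1) and (2), and let $n\to\infty$ with $p$, $X$ and $\pi$ depending on $n$. Suppose that $\sigma_0$, $p_0$ and the nonzero coefficients are fixed, and that $V_{kk}=O(1)$ for $k\in\alpha_0$. Suppose also that (5) holds with $n/W=O(1)$ and $\log(W/\delta)=O(\log n)$.*

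(i) *If $\hat\sigma^2=\kappa s^2$ for a fixed $\kappa>1$, and $(n-p)/\log n\to\infty$, then $R\le1+O(n^{-1/2}\log n)$.*

(ii) *If $\hat\sigma^2=s^2$ and $p=o(n/\log^2n)$, then $R\le1+o(1)$.*

**Remark 3.** Theorem 2 does not require the spike to vanish or the prior to favor small models. The noise variables may be arbitrarily close to collinear with one another, and the posterior need not identify the true model.

### 3.3. Underestimating the variance

The restriction $\rho\le1$ is sharp. Let $\mathcal R(p,\rho)$ be the supremum of $R$ at $\beta_0=0$, over all designs with $p$ columns and all priors $\pi$.

**Theorem 3.** *Assume (1) and (2), with $\beta_0=0$ and $\hat\sigma$ nonrandom.*

(i) *If $\rho\le1$, then $\mathcal R(p,\rho)=1$.*

(ii) *If $\rho>1$ and $p\ge2$, then*

$$1+\frac{p(\rho-1)^2}{2100\,\rho^3}\le\mathcal R(p,\rho)\le\big\{1+p^{1/2}(\rho-1)\big\}^2.$$

(iii) *For each $\rho>1$, the relative risk under the two-component prior (3) is unbounded over choices of $p$, the design and $0<w<W$.*

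For bounded $\rho$ and $p\ge2$, it follows that $\mathcal R(p,\rho)$ is of order $1+p(\rho-1)_+^2$. It tends to one if and only if $p^{1/2}(\rho-1)_+\to0$.

**Remark 4.** Averaging is essential to Theorem 1. Suppose one uses the ridge estimate at the most probable value of $\gamma$. The design constructed for Theorem 3(ii) shows that its worst relative risk at $\beta_0=0$ is at least $\lfloor p/2\rfloor/7$, for every $\rho$.

**Remark 5.** The threshold persists asymptotically without normality. Fix $p$ and $\pi$, take $\beta_0=0$, and let the errors be i.i.d. with mean zero and variance $\sigma_0^2$. Suppose that $C$ has a positive definite limit, that the rows of $X$ have maximal norm $o(n^{1/2})$, and that $\hat\sigma^2\to s_0^2>0$ in probability. Then $\|X\hat\beta_{\rm OLS}\|^2$ converges in law to $\sigma_0^2\chi_p^2$ and has mean $p\sigma_0^2$, so it is uniformly integrable. It also dominates $\|X\hat\beta\|^2$. By the central limit theorem and continuity of $m$ in $(z,C)$, $R$ converges to its value under normal errors with $\rho=\sigma_0^2/s_0^2$.

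## 4. Discussion

In the oracle theorem of Ishwaran and Rao (2011), the limit of $\hat\sigma^2$ is immaterial, because the dimension is fixed and the prior eventually removes every noise variable. For a guarantee that is uniform over designs and priors, this limit is decisive. In the null model, overestimating the variance is always safe relative to OLS, while underestimating it can cost a factor proportional to $p$. This supports the conservative estimate suggested in Remark 2 of their paper. It also adds to the concern of Moran et al. (2019) about priors that lead to underestimated variances.

The finite-sample bounds use normal errors and a plug-in variance, and they do not cover a hierarchy with a prior on $\sigma^2$. The lower bounds use highly collinear designs, and we have not optimized their constants. The order $p(\rho-1)^2$ is attained with dependent hypervariances. For the prior (3) we prove only that the loss is unbounded, and its rate of growth remains open.

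## Appendix. Proofs

We use two standard inequalities. The first is due to Anderson (1955). If $G$ is a centered normal vector, $Y$ is independent of $G$, and $\psi\ge0$ is even and log-concave, then

$$\mathbb E\,\psi(G+Y)\le\mathbb E\,\psi(G).\tag{6}$$

The second is the entropy inequality. If $K$ is the Kullback–Leibler divergence of $P$ from $Q$, then

$$\mathbb E_P\,g\le K+\log\mathbb E_Q\,e^g.\tag{7}$$

Russo and Zou (2016) use (7) in a related way to control selection bias.

**Proof of Lemma 1.** The function

$$q(z)e^{\|z\|^2/2}\propto\int(\det B)^{1/2}\exp\{z^T(I-B)z/2\}\,\pi(d\gamma)$$

is a mixture of even log-convex functions. It is therefore even and, by Hölder's inequality, log-convex. Its reciprocal $\psi$ is even and log-concave. The density of $Z$ given $\gamma$ is proportional to

$$e^{-\|z\|^2/(2\rho)}\,\phi_\gamma(z)/q(z)\propto e^{-z^TDz/2}\,\psi(z).$$

Let $G\sim\mathrm N(0,D^{-1})$. Completing the square gives

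$$\mathbb E(e^{t^TZ}\mid\gamma)=e^{t^TD^{-1}t/2}\,\frac{\mathbb E\,\psi(G+D^{-1}t)}{\mathbb E\,\psi(G)},$$

and the ratio is at most one by (6). □

We will apply the lemma through the bounds $D\succeq B/\rho$ and $D\succeq(\rho^{-1}-1)I$.

**Proof of Theorem 1.** Let $P$ be the joint law of $Z\sim\mathrm N(0,\rho I)$ and $(\gamma\mid Z)\sim\pi(\cdot\mid\mu+Z)$. Unmarked expectations refer to $P$. Fix a unit vector $e$ and put

$$\rho_1=\min(\rho,1),\qquad \zeta=e^TBz,\qquad v=e^TBe\le1,\qquad r=\langle\zeta\rangle.$$

*Step 1: a risk identity.* This is a directional version of the calculation in George (1986) and Leung and Barron (2006). We have $e^T(m-\mu)=e^TZ-r$. The derivative of $r$ in the direction $e$ is $\langle v\rangle-\langle\zeta^2\rangle+r^2$, which is bounded in absolute value by $1+\|z\|^2$. Gaussian integration by parts gives

$$\mathbb E\{e^T(m-\mu)\}^2+\mathbb Er^2=\rho+2\rho\,\mathbb E(\zeta^2-v)+2(1-\rho)\,\mathbb Er^2.$$

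Since $r^2\le\langle\zeta^2\rangle$,

$$\mathbb E\{e^T(m-\mu)\}^2+\mathbb Er^2\le\rho\,\big\{1+2\,\mathbb E(\zeta^2/\rho_1-v)\big\}.\tag{8}$$

*Step 2: comparison with a null model.* Define the prior $\pi^*(d\gamma)\propto e^{-\mu^TB\mu/2}\pi(d\gamma)$, and let $\langle\cdot\rangle^*$ denote averages over $\pi^*(\cdot\mid Z)$. Expanding the exponent of $\phi_\gamma(\mu+Z)$ shows that

$$\pi(d\gamma\mid\mu+Z)=\frac{e^{-\mu^TBZ}}{\langle e^{-\mu^TBZ}\rangle^*}\,\pi^*(d\gamma\mid Z).$$

Let $Q$ be the joint law of $Z\sim\mathrm N(0,\rho_1I)$ and $(\gamma\mid Z)\sim\pi^*(\cdot\mid Z)$. Lemma 1 applies to $Q$.

The divergence between the two laws of $Z$ is zero if $\rho\le1$. Otherwise it equals $p(\rho-1-\log\rho)/2\le p(\rho-1)^2/4$. By Jensen's inequality, $-\log\langle e^{-\mu^TBZ}\rangle^*\le\langle\mu^TBZ\rangle^*$. The right side is odd in $Z$ and so has mean zero. Hence the divergence $K$ of $P$ from $Q$ satisfies

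$$K\le\tfrac14p(\rho-1)_+^2-\mathbb E(\mu^TBZ)\le\tfrac14p(\rho-1)_+^2+\rho\,b\,p^{1/2},\tag{9}$$

where the last step uses Cauchy–Schwarz and (4).

If $\rho<1$, take $g=-2\mu^TBZ-2\rho\|B\mu\|^2/(1-\rho)$. Lemma 1 gives $\mathbb E_Qe^g\le1$. The first inequality in (9), together with (7), yields $2K-2\rho^2b^2/(1-\rho)\le\mathbb Eg\le K$. Thus

$$K\le2\rho^2b^2/(1-\rho).\tag{10}$$

*Step 3: conclusion.* Put $\eta=\rho_1^{-1/2}e^TBZ$. Lemma 1 gives $\mathbb E_Q(e^{t\eta}\mid\gamma)\le e^{t^2v/2}$. Average this over $t\sim\mathrm N(0,2\lambda)$, where $0<\lambda<1/2$, to obtain

$$\mathbb E_Q\big(e^{\lambda(\eta^2-v)}\mid\gamma\big)\le e^{-\lambda v}(1-2\lambda v)^{-1/2}\le\exp\{\lambda^2/(1-2\lambda)\}.$$

By (7),

$$\mathbb E(\eta^2-v)\le\inf_\lambda\Big(\frac K\lambda+\frac\lambda{1-2\lambda}\Big)=2K^{1/2}+2K.$$

In particular, $\mathbb E\eta^2\le(1+2K^{1/2})^2$. Now $\rho_1^{-1/2}\zeta=\eta+\rho_1^{-1/2}e^TB\mu$, and the last term has $L^2$ norm at most $b'=b\max(1,\rho)^{1/2}$. Therefore

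$$1+2\,\mathbb E(\zeta^2/\rho_1-v)\le(1+2K^{1/2})^2+4b'(1+2K^{1/2})+2b'^2\le(1+2K^{1/2}+2b')^2.$$

Insert this into (8). In case (i), $K=b=0$ and $r=e^T(z-m)$, which gives the matrix inequality. Part (ii) follows from (10), because $2\sqrt2+2<5$. Part (iii) follows from (9). □

**Proof of Lemma 2.** For a set $\mathcal A$ of hypervariances, write $q_{\mathcal A}=\int_{\mathcal A}\phi_\gamma\,\pi(d\gamma)$. Let $e_k$ be the $k$th coordinate vector, and note that $x_k=C^{1/2}e_k$ has length one.

Fix $k\in\alpha_0$ and $h\ge0$, and put $u=(V_{kk}+h)^{-1/2}C^{-1/2}e_k$. With $z=\mu+Z$, we have $\pi(\gamma_k\le h\mid z)=T_1T_2T_3$, where

$$T_1=\frac{q_{\{\gamma_k\le h\}}(z)\,e^{(u^Tz)^2/4}}{q(Z)},\qquad T_2=\frac{q(Z)}{q(z)},\qquad T_3=e^{-(u^Tz)^2/4}.$$

We bound the three expectations in turn.

If $\gamma_k\le h$, then $u^TB^{-1}u=(V_{kk}+\gamma_k)/(V_{kk}+h)\le1$. Hence $\tilde B=B-uu^T/2$ is positive definite and $\det\tilde B\ge\frac12\det B$. It follows that $\phi_\gamma(z)e^{(u^Tz)^2/4}\le\sqrt2\,\tilde\phi(z)$, where $\tilde\phi$ is the density of $\mathrm N(0,\tilde B^{-1})$.

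Let $\Psi$ be the density of $\mathrm N(0,\rho I)$ divided by $q$. As in Lemma 1, $\Psi$ is even and log-concave. Because $\tilde B^{-1}\succeq B^{-1}$, inequality (6) gives $\int\tilde\phi(\mu+x)\Psi(x)\,dx\le\int\phi_\gamma\Psi$. Integrating over $\gamma$,

$$\mathbb ET_1\le\sqrt2\int q\Psi=\sqrt2.$$

For $T_2$, suppose that $\gamma_j$ is raised from a value below $W$ to one in $[W,2W]$. This decreases $B$ and multiplies $\det B^{-1}$ by at most $1+2W\le3W$. So the old density is at most $(3W)^{1/2}$ times the new one. By (5), if $j\in\alpha_0$ and $\mathcal A$ depends only on the other coordinates, then

$$q_{\mathcal A}\le\{1+(3W)^{1/2}/\delta\}\,q_{\mathcal A\cap\{\gamma_j\ge W\}}\le M q_{\mathcal A\cap\{\gamma_j\ge W\}},\qquad M=3W^{1/2}/\delta.$$

Iterating gives $q\le M^{p_0}q_{\mathcal G}$, where $\mathcal G=\{\gamma_j\ge W\text{ for all }j\in\alpha_0\}$. By Jensen's inequality,

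$$T_2\le M^{p_0}\frac{q_{\mathcal G}(Z)}{q_{\mathcal G}(\mu+Z)}\le M^{p_0}\int e^{\mu^TB\mu/2+\mu^TBZ}\,\pi(d\gamma\mid Z,\mathcal G).$$

On $\mathcal G$ we have $\mu^TB\mu=\theta^T(V+\Gamma)^{-1}\theta\le\|\theta\|^2/W$. Lemma 1, applied to the prior $\pi(\cdot\mid\mathcal G)$, now gives

$$\mathbb ET_2\le M^{p_0}e^{\|\theta\|^2/W}=e^L.$$

Finally, $u^Tz$ is normal with mean $\theta_k(V_{kk}+h)^{-1/2}$ and variance at most one. Direct integration gives

$$\mathbb ET_3\le\exp\big[-\theta_k^2/\{6(V_{kk}+h)\}\big].$$

A probability is at most its cube root, so Hölder's inequality gives $P(\gamma_k\le h)\le(\mathbb ET_1\,\mathbb ET_2\,\mathbb ET_3)^{1/3}$. In terms of $J_k=\theta_k^2/(V_{kk}+\gamma_k)$, this says

$$P(J_k\ge t)\le\exp\{(6L+3\log2-t)/18\},\qquad t>0.\tag{11}$$

Comparison with an exponential variable shows that $(\mathbb EJ_k^2)^{1/2}\le6L+3\log2+18\sqrt2\le6(L+5)$.

We have $\|Bx_k\|\le1$. Also, $\gamma_kBx_k=(I-B)C^{-1/2}e_k$ has length at most $V_{kk}^{1/2}\le V_{kk}$. Hence $(V_{kk}+\gamma_k)\|Bx_k\|\le2V_{kk}$, and

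$$\|B\mu\|\le\sum_{k\in\alpha_0}|\theta_k|\,\|Bx_k\|\le2\sum_{k\in\alpha_0}\frac{V_{kk}J_k}{|\theta_k|}.\tag{12}$$

Take $L^2$ norms and use (4). □

**Proof of Theorem 2.** Since $s^2$ is independent of $\hat\beta_{\rm OLS}$, $R$ is at most the mean of the conditional relative risk given $s^2$. The bound $\|m-\mu\|\le\|Z\|+\|\mu\|$ shows that this conditional risk never exceeds $2p+2\|X\beta_0\|^2/\sigma_0^2=O(n)$. We may therefore discard values of $s^2$ of total probability $O(n^{-2})$.

For (i), chi-squared tail bounds confine $\rho$ to a fixed compact subinterval of $(0,1)$. There $L=O(\log n)$, so Lemma 2 gives $b=O(n^{-1/2}\log n)$. Apply Theorem 1(ii).

For (ii), the same tail bounds give $(\rho-1)^2=O(n^{-1}\log n)$, so $p(\rho-1)^2\to0$. Lemma 2 applies when $\rho\le1$. When $\rho>1$, the likelihood ratio of $\mathrm N(0,\rho I)$ to $\mathrm N(0,I)$ has second moment $\{1-(\rho-1)^2\}^{-p/2}=O(1)$ under the latter law. By Cauchy–Schwarz, $P(J_k\ge t)$ is at most a constant times the square root of the bound in (11). In both cases (12) gives $b=O(n^{-1/2}\log n)$. Thus $bp^{1/2}\to0$, and Theorem 1(iii) applies. □

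**Proof of Theorem 3.** The upper bounds follow from Theorem 1 with $b=0$. Taking every $\gamma_k=W$ and letting $W\to\infty$ recovers OLS, which completes (i).

For the lower bounds, it is convenient to work with the columns $x_j$ of $n^{-1/2}X$ and to let $z=y/\hat\sigma$. The hierarchy says that $z\sim\mathrm N(\sum_j\beta_jx_j,I)$, while in truth $z\sim\mathrm N(0,\rho I)$. The posterior mean of $\sum_j\beta_jx_j$ is again $m=z-\langle Bz\rangle$, now with $B=(I+\sum_j\gamma_jx_jx_j^T)^{-1}$.

Let $t$ be the first coordinate of $\sum_j\beta_jx_j$, and let $m_0$ be its posterior mean. The OLS estimate of $t$ has variance at most $\rho$, so $R\ge\mathbb Em_0^2/\rho$. Since $|m_0|\le\|z\|$, pointwise limits of $m_0$ may be taken inside this expectation.

*The design for (ii).* Put $d=\lfloor p/2\rfloor$. If $p$ is odd, make the extra column orthogonal to the others and give it hypervariance zero. Let $\mathcal H\subset\mathbb R^d$ be the subspace of vectors whose coordinates sum to zero, and let $g_j$ be the projection of $e_j$ onto $\mathcal H$. For $\tau,N>0$, define

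$$x_{j,\pm}=(d^{-1},\ \pm\tau e_j,\ Ng_j)\in\mathbb R\oplus\mathbb R^d\oplus\mathcal H,\qquad j=1,\dots,d.$$

These $2d$ vectors are linearly independent and of equal length. After normalization they form a design. Draw $\omega$ uniformly from $\{-1,1\}^d$, and give hypervariance $W$ to $x_{j,\omega_j}$ and zero to $x_{j,-\omega_j}$.

By symmetry, $\det B$ does not depend on $\omega$. As $W\to\infty$, $I-B$ tends to the projection onto the span of the selected columns. That span is generated by their sum $(1,\tau\omega,0)$ and the vectors $N^{-1}x_{j,\omega_j}$, $j<d$. As $N\to\infty$, it tends to $\mathbb R(1,\tau\omega)\oplus\mathcal H$.

Write $(z_0,\xi)$ for the first two blocks of $z$. In the limit, $m_0$ is the posterior mean of $t$ in the model $(z_0,\xi)\sim\mathrm N(t(1,\tau\omega),I)$, with a flat prior on $t$. Summing over $\omega$, the posterior density of $t$ is proportional to

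$$\exp\{tz_0-t^2/2+H(t)\},\qquad H(t)=\sum_{j=1}^d\{\log\cosh(\tau t\xi_j)-\tau^2t^2/2\}.$$

*A quartic comparison.* By symmetry we may take $z_0>0$. Set

$$A_2=\tau^2\sum_j(\xi_j^2-1),\qquad A_4=\frac{\tau^4}3\sum_j\xi_j^4.$$

Since $\tanh x\ge x-x^3/3$ for $x\ge0$, the even function $H(t)-A_2t^2/2+A_4t^4/4$ is increasing in $|t|$. For any density of the form $e^{tz_0}$ times an even function, the mean of $t$ equals the mean of $|t|\tanh(|t|z_0)$. The latter function is also increasing in $|t|$. Hence $m_0\ge\nu$, where $\nu=\nu(z_0)>0$ is the mean of the density $f\propto e^{-U}$ with

$$U(t)=A_4t^4/4+(1-A_2)t^2/2-z_0t.$$

The third central moment of $f$ is nonpositive. This is a one-variable case of the Griffiths–Hurst–Sherman inequality (see Ellis et al., 1976), and it has a short proof. We have

$$U(\nu+x)-U(\nu-x)=2x\{U'(\nu)+A_4\nu x^2\}.$$

So $f(\nu+x)-f(\nu-x)$ changes sign at most once on $x>0$, from positive to negative. Its integral against $x$ is zero, and therefore its integral against $x^3$ is nonpositive.

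This moment equals $\nu''(z_0)$, and $\nu(0)=0$. Thus the variance of $f$ satisfies $\nu'(z_0)\le\nu/z_0$, and $\int t^3f\le\nu^3+3\nu^2/z_0$. Put $\ell=\nu/z_0$, extended evenly in $z_0$. The identity $\int U'f=0$ now gives

$$\ell^{-1}\le1-A_2+A_4(\ell^2z_0^2+3\ell).\tag{13}$$

*Choice of $\tau$.* Let $\mathbb E^\circ$ denote expectation after reweighting by $z_0^2/\rho$. Then $\mathcal R(p,\rho)\ge\mathbb E^\circ\ell^2$. Put $h=d^{1/2}(\rho-1)/\rho$ and $u=\tau^2\rho d^{1/2}$. Under $\mathbb E^\circ$, $z_0$ and $\xi$ remain independent, and

$$\mathbb E^\circ A_2=uh,\qquad \operatorname{Var}^\circ A_2=2u^2,\qquad \mathbb E^\circ A_4=u^2,\qquad \mathbb E^\circ z_0^2=3\rho.$$

Suppose first that $h^2\le640\rho$. We always have

$$\ell^{-1}\le1-A_2+A_2^2/2+A_4(4z_0^2+6).$$

For $\ell\le2$ this follows from (13), and for $\ell>2$ the right side is at least $1/2$. Hence $\mathbb E^\circ\ell^{-1}\le1-uh+u^2(h^2+38\rho)/2$. Choose $u=h/(h^2+38\rho)$. By Jensen's inequality,

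$$\mathbb E^\circ\ell^2\ge(\mathbb E^\circ\ell^{-1})^{-2}\ge1+\frac{h^2}{h^2+38\rho}\ge1+\frac{h^2}{678\rho}.$$

If $h^2>640\rho$, choose $u=2/h$ and put $T^2=h^2/(160\rho)$. By Chebyshev's inequality, $A_2<3/2$ has probability at most $8u^2\le0.05$. By Markov's inequality, $A_4(T^2z_0^2+3T)>1/2$ has probability at most $12\rho T^2u^2=0.3$. Outside these two events, (13) forces $\ell>T$. Thus

$$\mathbb E^\circ\ell^2\ge T^2/2\ge1+h^2/(640\rho).$$

Since $d\ge p/3$, this proves (ii).

For Remark 4, take $\tau^2d=1$ in the same limiting model. The most probable signs are $\omega_j=\operatorname{sign}(z_0\xi_j)$. The resulting estimate of $t$ has absolute value $(|z_0|+d^{-1/2}\sum_j|\xi_j|)/2$. Its second moment is at least $d(\mathbb E|\xi_1|)^2/4>\rho d/7$.

*The design for (iii).* We may allow $w=0$ and linearly dependent unit columns. Indeed, the columns $((1-\eta^2)^{1/2}x_j,\eta e_j)$ are independent for $0<\eta<1$, and $m_0$ is continuous in $(\eta,w)$ at $(0,0)$.

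Put $G(x)=(x-1-\log x)/2$ and $g=G(\rho)>0$. Fix $c<1$ such that $c\rho>1$ and $G(c\rho)>0.9g$. For large $d$, take

$$W=e^{dg},\qquad x_j=\big((1-c)^{1/2},\ c^{1/2}u_j\big)\in\mathbb R^{d+1},\qquad j=1,\dots,p,$$

where the $u_j$ are independent and uniform on the unit sphere of $\mathbb R^d$. We show that $|m_0|\to\infty$ in probability as $d\to\infty$, for a suitable $p=p(d)$. The conditional second moment of $m_0$ is then unbounded over realizations of the design.

Under (3), all model sizes are equally likely. Let $F_k$ be the average of $\phi_\gamma(z)/\phi_0(z)$ over models of size $k$, where $\phi_0$ is the standard normal density. The posterior probability of size $k$ is proportional to $F_k$, and $F_0=1$.

*Models of size at least two.* The ball $\mathcal B=\{\|z\|^2\le\rho d+d^{2/3}\}$ has probability tending to one. On it, the density of $\mathrm N(0,\rho I)$ is at most $e^{dg+o(d)}\phi_0$. Hence

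$$\mathbb E(F_k1_{\mathcal B})\le e^{dg+o(d)}P_k.$$

Here $P_k$ is the probability that $\sum_{j\le k}\beta_jx_j$ plus standard normal noise lies in $\mathcal B$, when the $\beta_j$ are independent $\mathrm N(0,W)$ variables.

For $d\ge5$, three coordinates of $u_j$ have the log-concave density proportional to $(1-\|x\|^2)^{(d-5)/2}$ on the unit ball, with covariance $I_3/d$. Given $\beta$, the corresponding coordinates of the noisy sum therefore have a log-concave density with covariance at least $c\|\beta\|^2I_3/d$. A log-concave density on $\mathbb R^3$ with identity covariance is bounded by an absolute constant (Lovász and Vempala, 2007). It follows that

$$P_k\le\mathbb E\min\{1,(\lambda/\chi_k^2)^{3/2}\},\qquad \lambda=O(d^2/W).$$

This is $O(\lambda^{3/4})$ for $k=2,3$, and $O(\lambda^{3/2}k^{-3/2})$ for $k\ge4$. Summing and applying Markov's inequality, we find that $\sum_{k\ge2}F_k\le e^{0.3dg}$ with probability tending to one, uniformly in $p$.

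*Models of size one.* Write $z=(z_0,\xi)$ and $\tau^2=c/(1-c)$. As $p\to\infty$ with $d$ fixed, the law of large numbers gives $F_1\to F$, where

$$
\begin{aligned}
F&=\mathbb E_{t,u}\exp\{tz_0+\tau t\,u^T\xi-(1+\tau^2)t^2/2\}\\
&=(1+W)^{-1/2}\,\mathbb E_u\exp\Big[\frac{W\{(1-c)^{1/2}z_0+c^{1/2}u^T\xi\}^2}{2(1+W)}\Big].
\end{aligned}
$$

Here $t\sim\mathrm N(0,(1-c)W)$ and $u$ is uniform on the sphere. Likewise, the posterior mean of $t$ given size one converges to $\bar m$, the mean of $t$ after tilting by the first integrand.

Restrict $u$ to the cap $\operatorname{sign}(z_0)\,u^T\xi\ge r\|\xi\|$, where $r^2=1-1/(c\rho)$. The cap has probability $(1-r^2)^{d/2}e^{o(d)}$, and $\|\xi\|^2/d\to\rho$ in probability. Thus

$$\log F\ge dG(c\rho)-dg/2-o_p(d),$$

and $F\ge e^{0.4dg}$ with probability tending to one.

For fixed $T$, the bound $\mathbb E_ue^{u^Tx}\le e^{\|x\|^2/(2d)}$ shows that $|t|\le T$ contributes at most

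$$\exp\{T|z_0|+\tau^2T^2\|\xi\|^2/(2d)\}=O_p(1)$$

to $F$. The tilted probability of $|t|\le T$ therefore tends to zero. The tilted density of $t$ is $e^{tz_0}$ times an even function, so $|\bar m|$ is the tilted mean of $|t|\tanh|tz_0|$. Hence $|\bar m|\to\infty$ in probability.

Choose $p(d)$ so large that, with probability tending to one, $F_1\ge F/2$ and the posterior mean given size one is within one of $\bar m$. All other sizes then have total posterior probability $O_p(e^{-0.1dg})$. Their conditional means are bounded by $\|z\|=O_p(d^{1/2})$. Thus $|m_0|\to\infty$ in probability, which proves (iii). □
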